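# Mixing Thresholds for Two-Side Slices of Antiferromagnetic Ising Models on Random Regular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the down-up walk for the antiferromagnetic Ising model on a random $\Delta$-regular bipartite graph, conditioned on having $cn\ln\Delta/\Delta$ occupied vertices on each side. The edge interaction $\beta$ and the constant $c$ are fixed, and $\Delta$ is a large constant. The approximation scheme of Li and Yang (arXiv, 2026) uses rapid mixing for $c<1/(2(1-\beta))$. We prove rapid mixing on all links for $c<1/(1-\beta)$, and we show that this factor of two is optimal: for larger $c$, some link mixes exponentially slowly. For $\beta\le1/2$ the walk itself is then exponentially slow, so its threshold is exactly $1/(1-\beta)$. (For $\beta=0$, the lower bounds assume $c<2$.) For $\beta>1/2$ we find an explicit constant $c_*(\beta)>1/(1-\beta)$ such that the relaxation time is $\exp(\Theta(n\ln^2\Delta/\Delta))$ above $c_*$ and at most $\exp(o_\Delta(1)\,n\ln^2\Delta/\Delta)$ below it. Polynomial mixing between these two constants remains open.

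## 1. Introduction

The Ising model on a graph $G$ gives a vertex subset $S$ the weight $\lambda^{|S|}\beta^{|E(G[S])|}$. It is antiferromagnetic when $\beta<1$, and $\beta=0$ is the hard-core model. On a random regular bipartite graph beyond the uniqueness threshold, typical configurations favor one side, and local dynamics cannot move between the two phases. One remedy is to fix the number of occupied vertices on each side.

Let $G$ be a uniformly random $\Delta$-regular bipartite graph with sides $V_L,V_R$ of size $n$. The *two-side slice* with sizes $\ell,r$ is the distribution
$$\mu_{\ell,r}(A\cup B)\propto\beta^{e(A,B)},\qquad A\in\binom{V_L}{\ell},\quad B\in\binom{V_R}{r},$$
where $e(A,B)$ counts the edges between $A$ and $B$. Its total weight is denoted by $Z_{\ell,r}$.

A *face* $S$ is a subset of a configuration of positive weight, and $\operatorname{codim}S=\ell+r-|S|$. The *link* of $S$ is $\mu_{\ell,r}$ conditioned on containing $S$. The *down-up walk* on the link removes a uniformly random occupied vertex outside $S$ and resamples it from its conditional law. We write $\operatorname{gap}(S)$ for its spectral gap. The walk on the whole slice is the case $S=\emptyset$. Throughout,
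$$\theta=1-\beta,\qquad\Lambda=\ln\Delta .$$

Kocurek, Oveis Gharan and Tjowasi [KOT26] introduced these slices for $\beta=0$. They proved rapid mixing up to density $(1-o(1))\Lambda/(2\Delta)$ and suggested that links may disconnect beyond it. Li and Yang [LY26] extended the method to soft constraints. Their FPRAS samples two-side slices up to the density $\alpha_0$ that solves
$$(1-\theta\alpha_0)^\Delta=K\bigl(1+3\theta\sqrt\Delta\bigr)\alpha_0$$
for a large constant $K$. For fixed $\beta$ this gives $\alpha_0\sim\Lambda/(2\theta\Delta)$. Their condition $\lambda(1-\beta)\lesssim\Delta^{-1/2}$ is what allows configurations that exceed $\alpha_0$ on both sides to be discarded. This leads to the following question:

> *How far can $\alpha_0$ be raised before the down-up walk on two-side slices becomes slow?*

We first show that it can be doubled. Let $\alpha_1\in(0,1)$ solve
$$(1-\theta\alpha_1)^\Delta=\Lambda^8\alpha_1 .$$
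For fixed $\beta$, we have $\alpha_1=(\Lambda-9\ln\Lambda+O(1))/(\theta\Delta)$.

**Theorem 1.1.** *There is an absolute constant $\Delta_0$ such that for every $\Delta\ge\Delta_0$ and $\beta\in[0,1)$, the following holds with high probability. For all $\ell,r\le\alpha_1n$ and every face $S$ of positive codimension,*
$$\operatorname{gap}(S)\ge\frac1{2\operatorname{codim}S}.$$
*In particular, the walk on $\mu_{\ell,r}$ mixes in $O_{\beta,\Delta}(n^2)$ steps, and $Z_{\ell,r}$ has an FPRAS.*

No argument that controls all links can improve the leading term.

**Theorem 1.2.** *For every $\beta\in(0,1)$ there is a constant $C$ such that for all large $\Delta$, the following holds with high probability. Whenever*
$$\frac{\Lambda+C}{\theta\Delta}\,n\le\ell,r\le\frac n{\sqrt\Delta},$$
*some face $S$ has $\operatorname{gap}(S)\le\mathrm e^{-n/\Delta}$.*

To describe the walk on the whole slice, define
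$$I(x)=1-x+x\ln x,\qquad J_\beta(x)=1-\beta+x\ln\beta .$$
For $\beta>1/2$, the convex function $I-2J_\beta$ is positive at $0$ and negative at $\beta$. It therefore has a unique zero $x_*\in(0,\beta)$. Set
$$c_*(\beta)=\begin{cases}1/(1-\beta),&\beta\le1/2,\\[2pt] 2/I(x_*)=1/J_\beta(x_*),&\beta>1/2.\end{cases}$$
For $\beta>1/2$ we have $c_*>1/(1-\beta)$, and $c_*\sim(2-\sqrt2)^2/(1-\beta)^2$ as $\beta\to1$.

**Theorem 1.3.** *Fix $\beta\in[0,1)$ and $c>0$, and let $\ell=r=k=\lfloor cn\Lambda/\Delta\rfloor$. For all large $\Delta$, the following hold with high probability.*

1. *If $\beta>0$ and $c>c_*(\beta)$, then $\operatorname{gap}(\emptyset)=\exp(-\Theta(k\Lambda))$, with constants depending only on $\beta$ and $c$. If $\beta=0$ and $1<c<2$, then the walk is reducible.*
2. *If $\beta>1/2$ and $c<c_*(\beta)$, then $\operatorname{gap}(\emptyset)\ge\exp(-\varepsilon_\Delta k\Lambda)$, where $\varepsilon_\Delta\to0$ as $\Delta\to\infty$.*

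For fixed $\beta\le1/2$, the density $\alpha_0$ can thus be improved by a factor of $2+o(1)$ and no more. For every fixed $\beta$, the same factor is the limit of trickle-down and local-to-global arguments [Opp18, AL20], since they bound the gap of every link.

### 1.1. Overview of techniques

**Rapid mixing.** The trickle-down theorem pays for the worst link of codimension two, where the interaction can have an eigenvalue of order $\sqrt\Delta$. We use a Bochner identity instead and keep its second-order term. Edge discrepancy shows that the interaction is weak except near vertices with unusually many available neighbors. The walk quickly occupies one of those neighbors. A Hardy-type inequality uses this fact to charge the exceptional vertices to the second-order term.

**Traps.** Pairs $(A,B)$ spanning $x$ times the expected number of edges exist when $cI(x)<2$. Moving one vertex out of such a pair gains $\Lambda$ in entropy and loses $cJ_\beta(x)\Lambda$ in log-weight. The pair traps the walk when $cJ_\beta(x)>1$, and $c_*$ is the point where the two conditions become compatible. Below $c_*$, we dismantle every configuration by deleting vertices of high degree.

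### 1.2. Related works and discussion

The closest results are [KOT26] and [LY26, Section 4.1]. On non-bipartite random regular graphs, hard-core Glauber dynamics mixes rapidly at fugacity $O(\Delta^{-1/2})$, which corresponds to density about $\Lambda/(2\Delta)$ [CCCYZ25, GJM+26]. Galanis and Zhang [GZ26] reach density $\Lambda/\Delta$ on those graphs with an edge-insertion sampler.

For balanced independent sets in bipartite Erdős–Rényi graphs, Perkins and Wang [PW23] show that the maximum density is about $2\Lambda/\Delta$, and that local and low-degree algorithms stop at $\Lambda/\Delta$. At $\beta=0$, Theorem 1.1 samples up to the latter density in the regular model. Worst-case hardness of slices is proved in [NPWW26]. Related Gaussian submatrix landscapes are studied in [GJS19, EKPZ23].

Several of our tools are borrowed. Bochner identities for particle systems appear in [BCDP06], and [GJM+26] applies one to the hard-core model. Lemma 4.1 is a weighted argument in the style of Kahn and Szemerédi [FKS89]. Lemma 5.1 adapts Frieze's combination of second moments and concentration [Fri90]. The first-moment analysis around a trap follows the approach of [ACO08, CE15].

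Our lower bounds concern the walk and do not assert computational hardness. For example, the unconditioned hard-core model on these graphs has an FPRAS at all fugacities [KOT26, NP26]. We do not prove polynomial mixing for $\beta>1/2$ and $1/\theta<c<c_*$. Our lower bounds also do not cover $\beta$ tending to $1$ with $\Delta$.

### 1.3. Organization of this paper

Section 2 collects standard facts, and Section 3 proves the properties of $G$ that we use. Section 4 proves Theorem 1.1. Section 5 constructs the bottlenecks for Theorems 1.2 and 1.3. Section 6 proves the lower bounds on the gap in Theorem 1.3.

## 2. Preliminaries

### 2.1. Notations

Let $V=V_L\cup V_R$. We write $d_T(z)$ for the number of edges from $z$ to $T$, $N(T)$ for the neighborhood of $T$, and $A_G$ for the biadjacency matrix. We use the convention $0^0=1$. For a set $T$ within one side, let
$$W_\beta(T)=\sum_z\beta^{d_T(z)},$$
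where $z$ ranges over the other side.

"With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. The notation $o(\cdot)$ refers to $\Delta\to\infty$, with $n$ large in terms of $\Delta$. Constants in $O_\Delta(\cdot)$ and $\operatorname{poly}(n)$ may depend on $\Delta$.

### 2.2. Useful inequalities

Let $X$ have mean $m$, and suppose that it is hypergeometric or a sum of independent $[0,1]$-valued variables. Then $\mathbb E s^X\le\mathrm e^{(s-1)m}$ for $s\ge0$ [Hoe63]. This gives the Chernoff bounds
$$\Pr[X\le xm]\le\mathrm e^{-mI(x)},\qquad \Pr[X\ge t]\le\Bigl(\frac{\mathrm em}t\Bigr)^t,\qquad \Pr[|X-m|\ge t]\le2\mathrm e^{-t^2/(2m+2t/3)}$$
for $x\in[0,1]$ and $t>0$.

We also use McDiarmid's inequality [McD89]. If each of $k$ independent inputs can change a function by at most $b$, then each tail of the function at distance $t$ from its mean has probability at most $\mathrm e^{-2t^2/(kb^2)}$.

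### 2.3. Markov chains and mixing time

The down-up walk is reversible and positive semidefinite. Its mixing time therefore lies between $\Omega(\operatorname{gap}^{-1}-1)$ and $O(\operatorname{gap}^{-1}\ln(1/\mu_{\min}))$, where $\mu_{\min}$ is the least stationary probability [LP17]. The easy direction of Cheeger's inequality gives the following.

**Fact 2.1.** *Partition the states into $\Omega_1,\partial,\Omega_2$, with no transition between $\Omega_1$ and $\Omega_2$. Then the spectral gap is at most $2\mu(\partial)/\min\{\mu(\Omega_1),\mu(\Omega_2)\}$.*

**Fact 2.2** ([ALOV19]). *For positive weights $q_z$, the down-up walk for the law proportional to $\prod_{z\in B}q_z$ on $k$-element sets $B$ has spectral gap at least $1/k$.*

### 2.4. Random regular bipartite graphs

We prove properties of $G$ in the pairing model, which matches the $\Delta n$ half-edges of the two sides uniformly at random. Statements that hold w.h.p. transfer to the uniform simple graph [Wor99]. W.h.p. any two vertices have at most two common neighbors [KOT26, Lemma 3.7].

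**Fact 2.3.** *For fixed sets $A,B$ on opposite sides, $e(A,B)$ is hypergeometric with mean $\Delta|A||B|/n$. For a fixed set $T$ within one side, the degrees $d_T(z)$ on the other side are independent $\operatorname{Bin}(\Delta,|T|/n)$ variables conditioned on summing to $\Delta|T|$. This event has probability at least $1/(\Delta n+1)$.*

## 3. Concentration on Random Regular Bipartite Graphs

### 3.1. One-side weights

We need a multiplicative form of the concentration of $W_\beta$ studied in [LY26].

**Lemma 3.1.** *Let $\alpha\in[1/\Delta,1/2]$ and $\varepsilon\in(0,1)$ satisfy $\varepsilon^2(1-\theta\alpha)^\Delta\ge7\alpha\Lambda$. W.h.p. every set $T$ within one side with $|T|\le\alpha n$ has*
$$W_\beta(T)=(1\pm\varepsilon)\,n\,(1-\theta|T|/n)^\Delta .$$

*Proof.* With independent binomial degrees, $W_\beta(T)$ is a sum of independent $[0,1]$-valued variables with mean $n(1-\theta|T|/n)^\Delta$. By Fact 2.3, a fixed $T$ fails with probability at most $2(\Delta n+1)\mathrm e^{-7\alpha n\Lambda/3}$. There are at most $2(\mathrm e/\alpha)^{\alpha n}\le2\mathrm e^{2\alpha n\Lambda}$ sets. ∎

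### 3.2. Edge counts

**Lemma 3.2.** *Fix $\varepsilon\in(0,1]$. W.h.p. all $A\subseteq V_L$ and $B\subseteq V_R$ satisfy*
$$\Bigl|e(A,B)-\frac\Delta n|A||B|\Bigr|\le\varepsilon\frac\Delta n|A||B|+\frac{20\Lambda}\varepsilon(|A|+|B|).$$

*Proof.* Let $s=\max\{|A|,|B|\}\ge1$. There are at most $(\mathrm en/s)^{2s}$ pairs with a given $s$.

If $s\ge n/\Delta^2$, this number is at most $\mathrm e^{6s\Lambda}$. Let $t$ be the right-hand side of the claim. The mean is at most $t/\varepsilon$, so the failure probability is at most $2\mathrm e^{-3\varepsilon t/8}\le2\mathrm e^{-7.5s\Lambda}$.

If $s<n/\Delta^2$, the mean is at most $s$, and
$$\Pr[e(A,B)\ge8s]\le(\Delta s/n)^{8s}\le(s/n)^{4s}.$$
The sum of $(\mathrm es/n)^{2s}$ over these $s$ tends to zero. ∎

The next lemma lets us compute first moments as if edge counts were Poisson. In it, $k=\lfloor cn\Lambda/\Delta\rfloor$ with $c$ fixed. Let $\mathcal G$ be the event that $e(A,B)\le k\Lambda^2$ whenever $|A|,|B|\le3k$. By Lemma 3.2 with $\varepsilon=1$, this event holds w.h.p. for large $\Delta$.

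**Lemma 3.3.** *For fixed $A\subseteq V_L$ and $B\subseteq V_R$ of size at most $3k$, and $\omega:A\times B\to[0,1]$,*
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\prod_{uv\in E(A,B)}\omega_{uv}\Bigr]\le\exp\Bigl(-\frac\Delta n\sum_{u\in A,\,v\in B}(1-\omega_{uv})+o(k)\Bigr).$$

*Proof.* Expose the half-edges of $A$ one at a time. Replace the product by zero once more than $k\Lambda^2$ half-edges of $B$ have been used. Until then, a half-edge at $u$ contributes a factor of conditional expectation at most
$$1-\frac1n\sum_{v\in B}(1-\omega_{uv})+\frac{k\Lambda^2}{\Delta n}.$$
The last terms add up to at most $3k^2\Lambda^2/n=o(k)$. ∎

## 4. Rapid Mixing on All Links

In this section, constants in $O(\cdot)$ are absolute. For large $\Delta$, the definition of $\alpha_1$ gives $1/\Delta\le\alpha_1\le\Lambda^{-8}$ and $\theta\alpha_1\Delta\le\Lambda$. We assume the codegree bound, the conclusion of Lemma 3.1 for $(\alpha,\varepsilon)=(\alpha_1,1/10)$, and the conclusion of Lemma 3.2 for $\varepsilon=\Lambda^{-2}$.

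### 4.1. A bilinear estimate

Let $\bar A=A_G-\frac\Delta n\mathbf 1\mathbf 1^\top$. Suppose that $p\in[0,\Lambda^{-8}]^V$ sums to at most $2\Lambda n/\Delta$ on each side, and that $m_z\ge\sum_{z'\sim z}p_{z'}$ for all $z$. Call $z$ *heavy* if $m_z\ge104\Lambda$, and put
$$U_z=\sum_{z'\sim z,\ z'\text{ heavy}}p_{z'}m_{z'} .$$

**Lemma 4.1.** *For every $\phi\in\mathbb R^V$,*
$$\Bigl|\sum_{u\in V_L,\,v\in V_R}\bar A(u,v)\,p_up_v\phi_u\phi_v\Bigr|\le\sum_zp_z\phi_z^2\bigl(O(1/\Lambda)+\Lambda U_z\bigr).$$

*Proof.* Lemma 3.2 extends to vectors with entries in $[0,1]$ by rounding them to independent random sets. Splitting by sign and rescaling, we obtain for all real vectors $x,y$
$$|x^\top\bar Ay|\le\frac{\Delta}{\Lambda^2n}\|x\|_1\|y\|_1+40\Lambda^3\bigl(\|x\|_1\|y\|_\infty+\|x\|_\infty\|y\|_1\bigr).\tag{1}$$
Write $\Phi=\sum_zp_z\phi_z^2$. Give $z$ the level $s\in\mathbb Z$ if $\Lambda^{2s}\le|\phi_z|<\Lambda^{2s+2}$. Let $x_s$ and $y_s$ be the restrictions of $(p_z\phi_z)_z$ to level $s$ in $V_L$ and $V_R$.

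For $|s-t|\le1$, apply (1) to $x_s$ and $y_t$. By Cauchy–Schwarz, the first terms sum to $O(\Phi/\Lambda)$. Also $\|y_t\|_\infty\le\Lambda^{-4}|\phi_u|$ for every $u$ of level $s$. Hence
$$\|x_s\|_1\|y_t\|_\infty\le\Lambda^{-4}\sum_{u\text{ of level }s}p_u\phi_u^2 .$$
The symmetric bound also holds, so the other terms sum to $O(\Phi/\Lambda)$.

Every remaining pair can be written as $\{z,z'\}$ with $|\phi_z\phi_{z'}|\le\Lambda^{-2}\phi_z^2$. On these pairs, the rank-one part of $\bar A$ contributes $O(\Phi/\Lambda)$. So do the edges for which $z$ is not heavy. For edges with $z$ heavy, use
$$|\phi_z\phi_{z'}|\le\frac{\phi_z^2}{\Lambda m_z}+\Lambda m_z\phi_{z'}^2 .$$
These edges contribute at most $\Phi/\Lambda+\Lambda\sum_{z'}p_{z'}\phi_{z'}^2U_{z'}$. ∎

### 4.2. A Hardy inequality

Fix $\ell,r\le\alpha_1n$ and a face $S$. Let $i=\ell-|S\cap V_L|$ and $j=r-|S\cap V_R|$. For $T\subseteq V$, put $w_z(T)=\mathbf 1\{z\notin T\}\beta^{d_T(z)}$. Define
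$$\bar W_L=n(1-\theta r/n)^\Delta,\qquad\bar W_R=n(1-\theta\ell/n)^\Delta .$$
Both are at least $\Lambda^8\alpha_1n$. If $T$ is a configuration with at most two vertices removed, Lemma 3.1 gives
$$0.8\,\bar W_L\le\sum_{u\in V_L}w_u(T)\le1.2\,\bar W_L,\tag{2}$$
and likewise on the right. The lower bound holds for every $T$ with at most $\ell$ left and $r$ right vertices.

Set $\lambda_L=i/\bar W_L$ and $\lambda_R=j/\bar W_R$. Both are at most $\Lambda^{-8}$. For $u\in V_L$, define
$$p_u(T)=\theta\lambda_Lw_u(T),\qquad m_u(T)=\theta\lambda_R\sum_{v\sim u}\beta^{d_T(v)},$$
and define these quantities symmetrically on $V_R$. By (2), they satisfy the hypotheses of Lemma 4.1. Let $U_z(T)$ be the resulting function.

List the free vertices of a sample from the link as *particles* $X=(X_1,\dots,X_{i+j})$. The left particles come first, and each side is in random order. Let $E_a$ be conditional expectation given all particles except $a$, and let $Q_a=\mathrm{Id}-E_a$. Norms are taken in $L^2$ of the law of $X$. Let $T_a$ be $S\cup X$ with particle $a$ removed.

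**Lemma 4.2.** *For every particle $a$ and every function $g$,*
$$\mathbb E\bigl[U_{X_a}(T_a)\,g^2\bigr]\le O(\Lambda^{-8})\Bigl(\|g\|^2+\sum_{b\ne a}\|Q_bg\|^2\Bigr).$$

*Proof.* By symmetry, let $a$ be a right particle. If $j=1$, then $\lambda_R=O_\Delta(1/n)$ and no left vertex is heavy. So assume $j\ge2$.

Condition on $X_a=v$ and on all left particles. This fixes $m_u$ for every $u\in V_L$. Let $\gamma=1-\theta/2\ge\max\{\beta,1/2\}$ and $D_u=d_{S\cup X}(u)$. For $u\sim v$, we have
$$p_u(T_a)\le2\Lambda^{-8}\gamma^{D_u}.\tag{3}$$

For each right particle $b\ne a$, let $X^b$ be $X$ with $b$ resampled, and let $z_b$ be the new position of $b$. There are at least $j/2$ such particles, and $D_u$ neighbors of $u$ are occupied. Hence (2) gives
$$\theta\sum_b\Pr[z_b\sim u\mid X]\ge\tfrac13(m_u-\theta D_u).$$
Multiply by $\gamma^{D_u}g(X)^2$ and take expectations. On the left side, use
$$g(X)^2\le2g(X^b)^2+2\bigl(g(X)-g(X^b)\bigr)^2,\qquad\gamma^{D_u(X)}\le\min\{1,\,2\gamma^{D_u(X^b)}\}.$$
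Each $X^b$ has the same law as $X$, and at most $D_u$ particles are adjacent to $u$. We obtain
$$m_u\,\mathbb E[\gamma^{D_u}g^2]\le13\,\mathbb E[\theta D_u\gamma^{D_u}g^2]+6R_u,\qquad R_u=\sum_b\mathbb E\bigl[(g(X)-g(X^b))^2\mathbf 1\{z_b\sim u\}\bigr].$$

Now let $u$ be heavy. If $\theta D_u\le4\Lambda$, then $13\theta D_u\le m_u/2$. Otherwise $13\theta D_u\gamma^{D_u}\le13\theta D_u\mathrm e^{-\theta D_u/2}\le1/\Delta$. Therefore
$$m_u\,\mathbb E[\gamma^{D_u}g^2]\le\tfrac2\Delta\,\mathbb Eg^2+12R_u .$$
Sum this over the heavy neighbors $u$ of $v$. Since $z_b\ne v$, the vertex $z_b$ is adjacent to at most two of them. Thus $\sum_uR_u\le4\sum_b\mathbb E(Q_bg)^2$. Apply (3) and remove the conditioning. ∎

### 4.3. Proof of Theorem 1.1

Let $\mathcal L=\sum_aQ_a$. On functions of the occupied set, the walk is $\mathrm{Id}-\mathcal L/(i+j)$. For such a function $f$, write
$$g_a=Q_af,\qquad\mathcal D_1=\sum_a\|g_a\|^2=\langle f,\mathcal Lf\rangle,\qquad\mathcal D_2=\sum_{a\ne b}\|Q_bg_a\|^2 .$$
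We show that $\|\mathcal Lf\|^2\ge\mathcal D_1/2$. Then every nonzero eigenvalue of $\mathcal L$ is at least $1/2$.

**Two particles.** Fix $a\ne b$ and condition on the other particles. Let $T=T_{ab}$ be the resulting occupied set, and let $w=w(T)$. The pair $(X_a,X_b)$ has law $w_zw_{z'}(1-K(z,z'))/Z$. Here $K=\mathrm{Id}$ if $a$ and $b$ lie on the same side, and $K=\theta A_G$ otherwise.

Let $W_a,W_b$ be the total weights of the sides of $a$ and $b$. Both are of order $n$, and the row and column sums of $K$ are at most $\Delta$. Up to factors $1+O_\Delta(1/n)$, we therefore have $Z=W_aW_b$ and $\Pr[X_a=z]=w_z/W_a$.

Suppose that $\phi(X_a)$ and $\psi(X_b)$ have conditional mean zero. Then $W_b\sum_z\phi_zw_z=\sum_z\phi_zw_z(Kw)_z$, so $|\sum_z\phi_zw_z|=O_\Delta(\|\phi\|)$. The same holds for $\psi$. Consequently, with conditional norms and entrywise products,
$$\langle\phi,\psi\rangle=-\frac1Z(\phi w)^\top K(\psi w)+O_\Delta(n^{-2})\|\phi\|\|\psi\|.\tag{4}$$
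For opposite sides, (4) remains true with $K$ replaced by $\theta\bar A$. It follows from (4) that the maximal correlation of $X_a$ and $X_b$ is at most some $\kappa=O_\Delta(1/n)$. For two left particles it is at most $2/\bar W_L$, and for two right particles it is at most $2/\bar W_R$.

**The Bochner identity.** Since $Q_a$ and $Q_b$ are orthogonal projections, expanding $E_b=\mathrm{Id}-Q_b$ and $E_a=\mathrm{Id}-Q_a$ gives
$$\langle g_a,g_b\rangle=\langle Q_bg_a,Q_ag_b\rangle-\langle E_bg_a,E_ag_b\rangle .$$
Let $E$ average over both particles, so that $\|E_aE_b-E\|\le\kappa$. From $f-E_aE_bf=g_a+E_ag_b$, we get $\|f-Ef\|\le2(\|g_a\|+\|g_b\|)$. Hence
$$\|Q_bg_a-Q_ag_b\|=\|(E_bE_a-E_aE_b)f\|\le4\kappa(\|g_a\|+\|g_b\|).$$
Polarizing and summing over $a\ne b$ yields
$$\|\mathcal Lf\|^2\ge\bigl(1-O_\Delta(1/n)\bigr)\mathcal D_1+\mathcal D_2-\sum_{a\ne b}\langle E_bg_a,E_ag_b\rangle.\tag{5}$$

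**The interaction terms.** Given $T_{ab}$, the functions $E_bg_a$ and $E_ag_b$ have mean zero and depend only on $X_a$ and $X_b$, respectively. Pairs on the same side thus contribute at most $2\Lambda^{-8}\mathcal D_1$ to the last sum in (5).

Let $a$ be a left particle and $b$ a right particle. We have $\theta w_uw_v=p_up_v/(\theta\lambda_L\lambda_R)$. Put $\xi_z=O(1/\Lambda)+\Lambda U_z(T_{ab})$. By (4), Lemma 4.1 and (2),
$$|\langle E_bg_a,E_ag_b\rangle|\le\frac2j\,\mathbb E[\xi_{X_a}g_a^2]+\frac2i\,\mathbb E[\xi_{X_b}g_b^2]+O_\Delta(n^{-2})\|g_a\|\|g_b\|.$$
Here Jensen's inequality removed $E_b$ from the first term, since $\xi_{X_a}$ does not depend on $X_b$. The second term is symmetric.

We have $U_{X_a}(T_{ab})=U_{X_a}(T_a)$ unless $X_b$ is within distance three of $X_a$. This excludes $O(\Delta^3)$ particles $b$, and always $U_{X_a}\le\Delta^2\lambda_R$. Since $\lambda_R/j=O_\Delta(1/n)$,
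$$\frac1j\sum_{b\text{ right}}U_{X_a}(T_{ab})\le U_{X_a}(T_a)+O_\Delta(1/n).$$
By Lemma 4.2, the last sum in (5) is therefore at most $O(1/\Lambda)\mathcal D_1+O(\Lambda^{-7})\mathcal D_2$. For large $\Delta$, this proves $\|\mathcal Lf\|^2\ge\mathcal D_1/2$.

**Irreducibility.** This needs an argument only for $\beta=0$. We induct on the codimension, the case of codimension one being immediate. By the lower bound in (2), every independent set with at most $\ell$ left and $r$ right vertices is a face.

Given states $X$ and $X'$, choose $y$ on the side of particle $2$ such that $w_y(S)>0$ and $y$ is neither equal nor adjacent to $X_1$ or $X_1'$. Extend $S\cup\{X_1,y\}$ to a state $Y$, and $S\cup\{X_1',y\}$ to a state $Y'$. Consecutive states in $X,Y,Y',X'$ share a free vertex, so they communicate by induction.

This proves the gap bound. The mixing bound follows from $\ln(1/\mu_{\min})=O_{\beta,\Delta}(n)$.

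For the FPRAS, we argue as in [KOT26]. Use samples to find a free vertex of marginal at least $1/(4n)$, estimate that marginal, and pass to its link. The product of the successive marginals is the probability of a configuration of known weight. ∎

## 5. Lower Bounds for Slices

From now on, constants may depend on $\beta$ and $c$.

### 5.1. A slow link

The idea is to pin vertices so that almost all remaining weight lies on a sparse subgraph with two competing phases.

*Proof of Theorem 1.2.* Let $K=\lceil\mathrm e^{12}\rceil+1$. Choose a constant $D\ge3$ such that
$$2\tau\ln(\mathrm eK/\tau)-\theta D\tau^2\le1\qquad\text{for all }\tau\in(0,1].$$
Put $C=D+3$ and $j=\lceil Dn/\Delta\rceil$. Fix sets $F_L\subseteq V_L$ and $F_R\subseteq V_R$ of size $Kj$, and define
$$\Sigma=\sum_{t=0}^j\ \sum_{A\in\binom{F_L}t,\ B\in\binom{F_R}t}\beta^{e(A,B)}.$$
The $t$-th term has expectation at most $(\mathrm eKj/t)^{2t}\mathrm e^{-\theta Dt^2/j}\le\mathrm e^j$. Hence $\Sigma\le\mathrm e^{2j}$ w.h.p.

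Apply Lemma 3.1 with interaction $0$, error $\varepsilon=\Lambda^{-3}$ and $\alpha=(K+4)D/\Delta$. In particular, every set of size at most $\alpha n$ within one side has $\Omega(n)$ non-neighbors on the other side. So we can choose
$$F_L'\subseteq V_L\setminus(F_L\cup N(F_R)),\qquad F_R'\subseteq V_R\setminus(F_R\cup N(F_L)),$$
each of size $2j$. Let $T_L=F_L\cup F_L'$, $T_R=F_R\cup F_R'$ and $P=V_R\setminus N(T_L)$.

Call $u\in V_L\setminus T_L$ *exceptional* if $d_P(u)<(1-1/\Lambda)\Delta|P|/n$. For any $T'\subseteq V_L\setminus T_L$ of size $s=\lceil n/(\Lambda\Delta)\rceil$, Lemma 3.1 gives
$$e(T',P)\ge W_0(T_L)-W_0(T_L\cup T')\ge|P|\bigl(1-(1+3\varepsilon)(1-s/n)^\Delta\bigr)\ge(1-1/\Lambda)\frac{\Delta s}n|P|.$$
Thus fewer than $s\le j$ vertices are exceptional.

Choose $S_R\subseteq P$ uniformly among the sets of size $r-j$. Since $\theta\Delta(r-j)/n\ge\Lambda+2$, each non-exceptional $u\in V_L\setminus T_L$ has
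$$\mathbb E\,\beta^{d_{S_R}(u)}\le\mathrm e^{-(1-1/\Lambda)(\Lambda+2)}\le1/\Delta .$$
Also $\mathbb E|S_R\cap T_R|=o(j)$, because $r\le n/\sqrt\Delta$. By Markov's inequality, some choice of $S_R$ satisfies
$$|S_R\cap T_R|\le j,\qquad\sum_{u\in V_L\setminus F_L}\beta^{d_{S_R}(u)}\le2j+j+j=4j .$$
The three terms come from $F_L'$, the exceptional vertices, and the rest. Choose $S_L$ symmetrically. Since $\beta>0$, the set $S=S_L\cup S_R$ is a face.

A state $(A,B)$ of the link has $j$ vertices on each side and relative weight $\beta^{e(A,B)+e(A,S_R)+e(S_L,B)}$. The statistic $|A\cap F_L|-|B\cap F_R|$ changes by at most one in a step. The states where it vanishes have total weight at most $\Sigma\,\mathrm e^{8j}\le\mathrm e^{10j}$.

Every state with $A\subseteq F_L\setminus S$ and $B\subseteq F_R'\setminus S$ has weight one and a positive statistic. There are at least $\binom{(K-1)j}j\ge\mathrm e^{12j}$ such states. The same bound holds for a negative statistic. Fact 2.1 gives $\operatorname{gap}(S)\le2\mathrm e^{-2j}\le\mathrm e^{-n/\Delta}$. ∎

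### 5.2. Existence of traps

Fix $c_1>0$ and $x\in[0,1)$. Let $k_1=\lfloor c_1n\Lambda/\Delta\rfloor$ and $M=\Delta k_1^2/n$. A *trap* is a pair $A_1\subseteq V_L$, $B_1\subseteq V_R$ with $|A_1|=|B_1|=k_1$ and $e(A_1,B_1)\le xM$.

**Lemma 5.1.** *If $c_1I(x)<2$ and $\Delta$ is large, then w.h.p. there are two vertex-disjoint traps.*

*Proof.* Choose $c_2>c_1$ and $x'\le x$ with $c_2I(x')<2$, such that either $x'=x=0$ or $x'c_2^2<xc_1^2$. Put $k_2=\lfloor c_2n\Lambda/\Delta\rfloor$ and $q=\lfloor\Delta/\Lambda^2\rfloor$. Fix sets $L'\subseteq V_L$ and $R'\subseteq V_R$, each divided into $k_2$ blocks of size $q$. Their size is $n'=O(n/\Lambda)$, so there is room for two disjoint choices. It suffices to find one trap in $L'\cup R'$ w.h.p.

Expose the half-edges of $L'$ one at a time. Given the past, each is matched to any specified vertex with probability at most $1/(n-n')$. We can therefore dominate its contribution by an independent Poisson number of uniform edges into $R'$, with mean $-\ln(1-n'/(n-n'))$. Thus $G[L'\cup R']$ is contained in a multigraph with independent Poisson multiplicities of common mean $(1+o(1))\Delta/n$. We work in this multigraph.

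A *transversal* $(A,B)$ contains one vertex from every block. Its number of edges is Poisson with mean $M'=(c_2+o(1))k_2\Lambda$. Call it *sparse* if this number is at most $x'M'$. By Stirling's formula, it is sparse with probability at least $\mathrm e^{-M'I(x')}/\operatorname{poly}(n)$.

Consider two transversals that agree in fractions $\sigma$ and $\tau$ of the left and right blocks. Put $\rho=\sigma\tau$ and $z=(x')^{1/(1+\rho)}$. By the exponential Markov inequality, both are sparse with probability at most
$$z^{-2x'M'}\exp\bigl(-M'[2(1-z)-\rho(1-z)^2]\bigr).$$
The second derivative of $t^{1+\rho}$ is at least $\rho(1+\rho)$ on $(0,1]$. Taylor's theorem at $t=1$ then shows that the bracket is at least $2(1-x')/(1+\rho)$. The probability is therefore at most
$$\exp\Bigl(-\frac{2M'I(x')}{1+\rho}\Bigr)\le\exp\Bigl(-M'I(x')\Bigl(2-\frac{\sigma+\tau}2\Bigr)\Bigr),$$
where we used $2\rho/(1+\rho)\le\sqrt\rho\le(\sigma+\tau)/2$.

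For two uniformly random transversals, $\sigma k_2$ and $\tau k_2$ are independent $\operatorname{Bin}(k_2,1/q)$ variables. So the number $N$ of sparse transversals satisfies
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\operatorname{poly}(n)\Bigl(1+\frac{\mathrm e^{M'I(x')/(2k_2)}}q\Bigr)^{2k_2}\le\operatorname{poly}(n)\exp(2k_2\Delta^{-\gamma})$$
for some constant $\gamma>0$, because $c_2I(x')<2$.

Let $Y$ be the minimum of $\sum_{u\in A}\min\{d_B(u),\Lambda^2\}$ over all transversals. By the second moment bound,
$$\Pr[Y\le x'M']\ge\exp(-2k_2\Delta^{-\gamma})/\operatorname{poly}(n).$$
The edges at different left blocks are independent, and each block can change $Y$ by at most $\Lambda^2$. Apply McDiarmid's inequality to both tails with $t=2\Lambda^2k_2\Delta^{-\gamma/2}=o(k_2)$. It gives $\mathbb EY\le x'M'+t$, and then $Y\le x'M'+2t$ w.h.p.

Take a minimizing transversal. If $x>0$, delete its left vertices of degree at least $\Lambda^2$. If $x=0$, delete all its left vertices of positive degree. In both cases only $o(k_2)$ vertices are deleted, and at most $xM$ edges remain. Any $k_1$ remaining vertices on each side form a trap. ∎

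### 5.3. Stability of traps

We now prove the upper bound on the gap in Theorem 1.3(1), together with the claim for $\beta=0$.

**Choice of parameters.** Let $x_c$ be the least $x\in[0,1]$ with $cI(x)\le2$. There is a number $b\in[\beta,1)$ with $b>0$ and
$$cJ_b(x_c)>1.\tag{6}$$
We check this in three cases.

- If $c\le2$, then $x_c=0$ and $c\theta>1$. Take $b$ slightly larger than $\beta$.
- If $c>2$ and $x_c>\beta$, take $b=x_c$. Then $J_b(x_c)=I(x_c)=2/c$.
- If $c>2$ and $x_c\le\beta$, take $b=\beta$, and set $x_*=0$ when $\beta\le1/2$. The convex function $I-2J_\beta$ is nonpositive at $x_*$ and negative at $\beta$. Since $c>c_*$, we have $x_c>x_*$. Hence $J_\beta(x_c)>I(x_c)/2=1/c$.

Choose $\delta\in(0,1)$ with $c\delta<cJ_b(x_c)-1$, and then a much smaller constant $\eta>0$. Put $c_1=\max\{c,2-\eta\}$, and define $x$ by $c_1I(x)=2-\eta$.

If $c<2$, then $x=0$. If $c\ge2$, then $k_1=k$, and $x\to x_c$ as $\eta\to0$. In both cases $k\le k_1\le2k$, and Lemma 5.1 applies. The number of candidate traps is at most
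$$\binom n{k_1}^2\le\exp\bigl(MI(x)+(\eta+o(1))k_1\Lambda\bigr).\tag{7}$$

**Edges inside a trap.** Put $\xi=2\sqrt\eta$. We claim that w.h.p. every trap $(A_1,B_1)$ and all $A'\subseteq A_1$, $B'\subseteq B_1$ satisfy
$$e(A',B')\ge x\frac\Delta n|A'||B'|-\xi M.\tag{8}$$
This is trivial for $x=0$. Otherwise, apply Lemma 3.3 with $\omega=x\mathrm e^{-\xi}$ on $A'\times B'$ and $\omega=x$ on the rest of $A_1\times B_1$. Use Markov's inequality and $\xi-1+\mathrm e^{-\xi}\le\xi^2/2$. The probability that $\mathcal G$ holds, the pair is a trap, and (8) fails is then at most
$$\exp\bigl(-MI(x)-\xi^2M/2+o(k)\bigr).$$
Since $\xi^2M/2\ge2\eta k_1\Lambda$, the claim follows from (7) and a union bound over the $4^{k_1}$ pairs of subsets.

**Edges leaving a trap.** Let $h=\lfloor\delta k\rfloor$. Given $(A_1,B_1)$, let $\partial$ consist of the pairs $(A,B)$ with $|A|=|B|=k$ and
$$|A\setminus A_1|+|B\setminus B_1|=h .$$
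Then $|\partial|\le4^{k_1}\binom{2n}h\le\mathrm e^{h\Lambda+o(k\Lambda)}$.

For $(A,B)\in\partial$, the set $(A\times B)\setminus(A_1\times B_1)$ has at least $(1-\delta)hk$ elements. Let $e_{\rm out}$ count the edges in it. Apply Lemma 3.3 with $\omega=b$ on this set, $\omega=x$ on $A_1\times B_1$, and $\omega=1$ elsewhere. The indicator of being a trap is at most $x^{e(A_1,B_1)}/x^{xM}$. Summing over the candidates with (7), we get
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{\text{traps}}\sum_\partial b^{e_{\rm out}}\Bigr]\le\exp\bigl(h\Lambda[1-c(1-b)(1-\delta)]+(\eta+o(1))k_1\Lambda\bigr).$$
By Markov's inequality, w.h.p. the inner sum obeys this bound for every trap, with $2\eta$ in place of $\eta+o(1)$.

**The bottleneck.** By (8), every $(A,B)\in\partial$ has
$$e(A\cap A_1,B\cap B_1)\ge xM-xch\Lambda-\xi M .$$
Here we used $k_1=k$ when $x>0$. Combining the two estimates gives
$$\sum_\partial b^{e(A,B)-xM}\le\exp\bigl(h\Lambda[1-cJ_b(x)+c\delta]+O(\sqrt\eta)k\Lambda\bigr)\le\mathrm e^{-\gamma'k\Lambda}$$
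for a constant $\gamma'>0$, by (6) and the choice of $\delta$ and $\eta$. The sum is less than one, so every exponent $e(A,B)-xM$ is positive. The bound therefore holds with $\beta\le b$ in place of $b$.

Take two disjoint traps, and let $\partial$ be defined by the first. The number of occupied vertices outside the first trap changes by at most one in a step. Each trap contains a configuration of weight at least $\beta^{xM}$, and these two configurations lie on opposite sides of $\partial$. Fact 2.1 gives $\operatorname{gap}(\emptyset)\le2\mathrm e^{-\gamma'k\Lambda}$.

If $\beta=0$ and $c<2$, then $x=0$. Both configurations are then independent sets, while $\partial$ contains none. So the walk is reducible. ∎

## 6. Optimality of the Constant $c_*$

Throughout this section $\beta>0$. For a positive distribution $\nu$ on a family of vertex sets, let $g(\nu)$ be the largest constant such that
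$$g(\nu)\operatorname{Var}_\nu f\le\sum_X\nu(X)\sum_{X':\,|X\triangle X'|\le2}\bigl(f(X)-f(X')\bigr)^2\qquad\text{for all }f .$$
If two distributions are within a factor $R$ of each other pointwise, then their constants are within a factor $R^2$. Also, $g(\mu_{k,k})$ and $\operatorname{gap}(\emptyset)$ agree up to a factor $\operatorname{poly}(n)$.

By Lemma 3.2, every configuration spans $O(k\Lambda)$ edges. Comparison with the uniform distribution gives $\operatorname{gap}(\emptyset)\ge\mathrm e^{-O(k\Lambda)}$. This completes the proof of Theorem 1.3(1).

Now let $\beta>1/2$ and $c<c_*$. Then $cI(\beta)<1$, because $I(\beta)=J_\beta(\beta)<J_\beta(x_*)=1/c_*$. We write $a\gtrsim a'$ for $a\ge\mathrm e^{-o(k\Lambda)}a'$.

### 6.1. Relaxing the sizes

For $|A|,|B|\le k$, define
$$\tilde w(A,B)=\Delta^{-|A|-|B|}\,\mathrm e^{\theta\Delta|A||B|/n}\,\beta^{e(A,B)}.$$
Adding a vertex $z$ on the side opposite to $B$ multiplies this weight by
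$$q_B(z)=\Delta^{-1}\mathrm e^{\theta y}\beta^{d_B(z)},\qquad\text{where }y=\Delta|B|/n\le c\Lambda .$$
Put $h=\lceil k/\sqrt\Lambda\rceil$.

**Lemma 6.1.** *W.h.p. the following hold uniformly for all sets $B$ within one side with $|B|\le k$. Here $z$ and $A$ lie on the other side.*

1. *For some $Q\ge2k$, at least $Q$ vertices $z$ have $q_B(z)\ge k\Delta^{-o(1)}/Q$.*
2. *$\sum_z\min\{1,q_B(z)\}\le2k\Lambda$.*
3. *If $|B|-h\le|A|\le k$ and $d_B(z)\ge d_B(u)$ for all $u\in A$, then $q_B(z)\le\Delta^{o(1)}$.*

*Proof.* There are at most $\mathrm e^{(1+o(1))k\Lambda}$ choices of $B$. We use Fact 2.3 throughout.

(1) By Stirling's formula, a $\operatorname{Bin}(\Delta,y/\Delta)$ variable is at most $\beta y$ with probability at least $\mathrm e^{-yI(\beta)}\Delta^{-o(1)}$. Since $cI(\beta)<1$, the resulting mean number of such vertices is much larger than $k\Lambda$. The Chernoff bound and a union bound give $Q=n\mathrm e^{-yI(\beta)}\Delta^{-o(1)}$ vertices with $d_B(z)\le\beta y$. Each has $q_B(z)\ge\mathrm e^{yI(\beta)}/\Delta$.

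(2) With independent degrees, the sum has mean at most $n/\Delta$. It exceeds $2k\Lambda$ with probability at most $\mathrm e^{2n/\Delta-2k\Lambda}$, which suffices for the union bound.

(3) If $y\le\Lambda/\theta$, then $q_B\le1$ everywhere. Otherwise $|A|\ge(1-o(1))|B|$, and there are at most $\mathrm e^{(2+o(1))|A|\Lambda}$ pairs with the given sizes. Write $e(A,B)=x|A|y$. By the lower-tail bound, w.h.p. every such pair with $x<1$ has $yI(x)\le(2+o(1))\Lambda$.

If $x<x_*$, then $yJ_\beta(x)\le yI(x)/2\le(1+o(1))\Lambda$. If $x\ge x_*$, then $yJ_\beta(x)\le c\Lambda/c_*<\Lambda$. Since $d_B(z)\ge xy$, we get $q_B(z)\le\mathrm e^{yJ_\beta(x)}/\Delta\le\Delta^{o(1)}$. ∎

Let $\nu_{=,=}$, $\nu_{=,\le}$ and $\nu_{\le,\le}$ be the distributions proportional to $\tilde w$, where the subscripts say whether each side has size exactly $k$ or at most $k$. Thus $\nu_{=,=}=\mu_{k,k}$.

**Lemma 6.2.** *On the event of Lemma 6.1, $g(\nu_{=,=})\gtrsim g(\nu_{\le,\le})$.*

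*Proof.* Let $\nu$ be one of the three distributions, and let $\pi$ be its marginal on one side, say on $A$. We first show that $g(\pi)\gtrsim g(\nu)\gtrsim g(\pi)$, by a standard decomposition argument (cf. [JSTV04]). Testing functions of $A$ alone gives the first inequality.

For the second, every conditional law $\nu(\cdot\mid A)$ has $g\ge2^{-O(k)}/\operatorname{poly}(n)$ by Fact 2.2. To apply that fact to sets of size at most $k$, pad them using $k$ dummy elements of weight one. This distorts the weights by a factor of at most $2^k$.

Put $\bar f(A)=\mathbb E[f\mid A]$. If $|A\triangle A'|\le2$, the two conditional laws, and also $\pi(A)$ and $\pi(A')$, are within a factor $O_\Delta(1)$. Therefore
$$\bigl(\bar f(A)-\bar f(A')\bigr)^2\le2\,\mathbb E\bigl[(f(A,B)-f(A',B))^2\mid A\bigr]+O_\Delta(1)\operatorname{Var}(f\mid A').$$
Together with $\operatorname{Var}f=\operatorname{Var}\bar f+\mathbb E\operatorname{Var}(f\mid A)$, this gives $g(\nu)\gtrsim g(\pi)$.

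Next, fix $B$ and a set $A$ of size $k-s$. Extend $A$ by $s$ of the vertices from Lemma 6.1(1). The extensions have total weight at least
$$\binom{Q-k}s\Bigl(\frac{k\Delta^{-o(1)}}Q\Bigr)^s\tilde w(A,B)\gtrsim\tilde w(A,B).$$
Each extension arises from at most $2^k$ sets $A$. Hence
$$\sum_{|A|=k}\tilde w(A,B)\gtrsim\sum_{|A|\le k}\tilde w(A,B),$$
and the same holds with the sides exchanged.

So $\nu_{=,=}$ and $\nu_{=,\le}$ have left marginals within a factor $\mathrm e^{o(k\Lambda)}$ of each other. Likewise, $\nu_{=,\le}$ and $\nu_{\le,\le}$ have right marginals within such a factor. Chaining these comparisons proves the lemma. ∎

### 6.2. Paths to the empty set

*Proof of Theorem 1.3(2).* We join each state $X$ of $\nu_{\le,\le}$ to the empty set in rounds. In a round, let $A$ be the larger side and $B$ the other, breaking all ties by a fixed rule. Delete, one at a time, the $\min\{h,|A|\}$ vertices of $A$ with the most neighbors in $B$.

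There are $O(\sqrt\Lambda)$ rounds. Apply Lemma 6.1(3) to the part of $A$ that survives a round. It shows that each deleted vertex $z$ satisfies
$$q_B(z)\le\Delta^{o(1)}\min\{1,q_B(z)\}.$$

Fix a state $Y$. Every $X$ whose path visits $Y$ is recovered from $Y$ by adding $O(\sqrt\Lambda)$ batches, each within one side. The batches contain at most $2k$ vertices in total. By Lemma 6.1(2), summing over a batch $Z$ opposite to a given set $B$ costs at most
$$\sum_{|Z|\le k}\prod_{z\in Z}\min\{1,q_B(z)\}\le\sum_{s\le k}\frac{(2k\Lambda)^s}{s!}\le(2\mathrm e\Lambda)^k .$$
Consequently,
$$\sum_{X\text{ whose path visits }Y}\tilde w(X)\le\Delta^{o(k)}\,\mathrm e^{O(k\sqrt\Lambda\ln\Lambda)}\,\tilde w(Y)=\mathrm e^{o(k\Lambda)}\,\tilde w(Y).$$

Each path has length at most $2k$. Use $\operatorname{Var}f\le\mathbb E(f(X)-f(\emptyset))^2$ and apply Cauchy–Schwarz along the paths. This gives $g(\nu_{\le,\le})\gtrsim1$, and Lemma 6.2 completes the proof. ∎
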